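# Minimax Regret of Dynamic Interruption Policies in Multi-Sampling Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2019) model the choice of an interruption length as a multi-sampling multi-armed bandit (MSMAB) and prove expected regret $\mathcal O(\sqrt{nK\ln K})$ against a nonoblivious adversary. This paper removes the number of arms $K$ from the bound. Suppose the arms form $M$ known families, each consisting of interruption lengths for one task, and the lengths in a family occupy $L$ dyadic intervals on average. An algorithm named Chain.MS has expected regret $\mathcal O(\sqrt{nM\ln(2ML)\ln(2L)})$. Under the sampling rule of Wu et al. this order is optimal, provided that every family occupies $L$ intervals, $n\ge24ML\ln(2ML)$, and either $M\ge2$ or two lengths differ by a factor of at least two. For one task with lengths $1,\dots,K$, the minimax regret over such horizons is thus $\Theta(\sqrt n\ln\ln K)$. Unrelated arms are the case $M=K$, $L=1$, where the earlier order is recovered.

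## 1. Introduction

A reinforcement learning agent can reach a state from which its episode can no longer be won, so episodes have to be cut off. A short cutoff discards solvable levels and a long one wastes steps. Wu et al. (2019) choose the cutoff online with the MSMAB model, in which an arm is an interruption length and its value is its expected reward per unit of expected cost. Their algorithm Exp3.P.MS has expected regret at most $17.33\sqrt{nK\ln K}$. They observe that a long episode also shows what shorter cutoffs would have done, but their theorem does not use this.

For unrelated arms there is little room for improvement, since the order $\sqrt{nK\ln K}$ is necessary for ordinary bandits against nonoblivious adversaries (Bacchiocchi et al., 2026). Interruption lengths, however, are closely related. Cayci et al. (2020) exploit this in a stationary stochastic model, and Gagliolo & Schmidhuber (2007) and Streeter et al. (2007) learn restart schedules for running-time objectives. The closest adversarial results concern feedback graphs (Alon et al., 2015; Neu, 2015) and one-sided Lipschitz rewards with one-sided feedback (Cesa-Bianchi et al., 2017). Their bounds contain logarithms of $K$ or of $n$. They also require observations of the values of other arms, which in MSMAB are ratios of expectations.

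We prove a bound that depends on the interruption lengths only through the number of dyadic intervals they occupy. First, rejection sampling gives bounded, exactly unbiased estimates of the ratios of all shorter lengths, with no additional episodes. Second, a tree of learners handles any number of lengths inside each interval at the price of a constant factor. A lower bound then shows, under the conditions stated in the abstract, that both remaining logarithms are necessary.

## 2. Problem Setup and Main Result

### 2.1. Problem Formulation

There are $K\ge2$ arms, partitioned into $M$ *families*. Arm $i$ has a label $\tau_i\in(0,1]$, its interruption length, and labels within a family are distinct. Write $i\preceq j$ if $i,j$ are in the same family and $\tau_i\le\tau_j$. The agent knows the families, the labels and the horizon $n$.

At round $t$ the adversary, who knows the past and may randomize, assigns to each family a distribution of a completion time $X\in(0,\infty]$ and a weight $W\in[0,1]$. A pull of arm $i$ draws a fresh pair from the distribution of its family and reveals the cost and reward

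$$c_i=\min(X,\tau_i),\qquad r_i=Wc_i\,\mathbb 1\{X\le\tau_i\}.$$

Without seeing the distributions, the agent selects an arm $I_t$ and pulls it repeatedly. We keep the sampling rule of Wu et al.: after a pull of cost $c$, the agent ends the round with probability $c$. Let $C_t$ and $R_t$ be the total cost and reward of the round, and let $\mu_t(i)=\mathbb E[r_i]/\mathbb E[c_i]\in[0,1]$. The regret is theirs:

$$\mathrm{Reg}(n)=\max_i\sum_{t=1}^n\mu_t(i)C_t-\sum_{t=1}^nR_t.$$

The case $M=1$ is their interruption problem. The case $M=K$ is the general model of their Theorem 1, because any pair with $0\le r\le c$ and $0<c\le\tau_i$ is obtained from $X=c$, $W=r/c$. Exp3.P.MS additionally ends a round once its cost reaches $2\ln(n+1)$. We omit this cap; Supplement D shows that Theorem 1 below also holds with it.

An *octave* is an interval $(2^{-k-1},2^{-k}]$. Let $L$ be the average, over families, of the number of octaves containing a label of the family. Then $1\le L\le K/M$.

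### 2.2. Expected Regret Bound

Let $\mathbb E_t$ denote expectation given the past and the distributions of round $t$. We drop the index $t$ when discussing a single round.

**Lemma 1 (Estimation by side-information)** *In every round,*

$$\mathbb E_t[C_t\mid I_t]=1,\quad \mathbb E_t[R_t\mid I_t]=\mu(I_t),\quad \mathbb E_t[e^{s(C_t-1)}\mid I_t]\le e^{s^2}\ \ (|s|\le\tfrac12).\tag{1}$$

*There are random variables $Y(i)\in[0,1]$, jointly independent of $I_t$ under $\mathbb E_t$, such that the agent can compute $Y(i)$ for all $i\preceq I_t$, and*

$$\mathbb E_tY(i)=\mu(i),\qquad \mathbb E_t\big(Y(i)-Y(j)\big)_+\le1-\tau_i/\tau_j\quad(i\preceq j).\tag{2}$$

By (2), a slightly longer cutoff can be much better, but only slightly worse. Chain.MS uses this asymmetry at every resolution. Its parameters are

$$\eta=\sqrt{\frac{\ln(2ML)}{nM\ln(2L)}},\qquad \eta_d=2^{d/2}\eta,\qquad \gamma_d=32\eta_d,\qquad \delta_d=2^{1-d},$$

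$$N_d=2^dL,\qquad \Lambda_d=3\ln(2MN_d^2),\qquad \Theta_d=N_d\Lambda_d/\eta_d.$$

If $M\eta>1/64$, the algorithm plays arbitrarily. Otherwise let $D$ be the largest integer with $\eta_D\le1/64$.

For $0\le d\le D$, group the arms of each family by the value of $\lfloor2^d\log_2(1/\tau_i)\rfloor$. The nonempty groups are the *nodes of level $d$*, and there are at most $MN_d$ of them. A root $o$ is placed above level 0. Every other internal node has one or two children. Each leaf, that is, each node of level $D$, is represented by its arm with the largest label.

The agent draws $I_t$ by walking down from the root, moving to a child $u$ with probability $a_u$. Let $\pi_u$ be the probability of reaching $u$. Let $O_u$ be the event that $I_t$ lies in $u$ or is a longer arm of the same family, and let $\rho_u$ be its probability. For a function $f$ on arms, $f(u)$ denotes its mean under the walk started at $u$. If a non-root node $v$ has two children, we denote the one with shorter labels by $-$ and the other by $+$. Then

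$$\rho_-=\rho_v,\qquad \rho_+=\rho_v-(1-a_+)\pi_v\ge a_+\rho_v.\tag{3}$$

---

**Algorithm 1 Chain.MS**

Each node $u$ of level $d$ starts as *fast*, with weight $w_u=1$, rate $\lambda_u=\eta_d$ and savings $s_u=0$. Below, $d$ is the level of the children of $v$. For each round $t=1,\dots,n$:

**(1) Branching probabilities.** Working from the root down, let $q_u\propto\lambda_uw_u$ be a distribution on the children of $v$, and write $\kappa_u=16\lambda_u/\rho_u$.

- *Root.* Set $a_u=(1-M\gamma_0)q_u+\gamma_0\mathbb 1\{u\text{ is the longest octave of its family}\}$ and $e_u=\kappa_u$.
- *Non-root node with one child.* Set $a_u=1$ and $e_u=0$.
- *Non-root node with two children.* Write $q=q_+$ and $a=a_+=1-a_-$. If $\rho_v\le\gamma_d$, set $a=1$. Otherwise let $a$ be the smallest number in $[q,1]$ such that
$$\rho_+\ge\gamma_d,\qquad q(1-a)(1+\kappa_+)\le(1-q)a(1-\kappa_-),\tag{4}$$
where $\rho_+$ and $\kappa_+$ depend on $a$ through (3). In both cases set
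$$\alpha_+=(1-a)(1+\kappa_+),\quad \alpha_-=\frac{q\alpha_+}{1-q},\quad e_+=\alpha_+-(1-a),\quad e_-=a-\alpha_-.$$

**(2) Play and estimate.** Draw $I_t$ and play the round. On $O_u$, put $\tilde Y_u=Y(I_t)$ if $I_t\in u$, and $\tilde Y_u=Y(u)$ otherwise. In the three cases above set, respectively,

$$\hat h_u=\frac{\tilde Y_u\mathbb 1_{O_u}}{\rho_u}-Y(I_t),\qquad \hat h_u=0,\qquad \hat h_\pm=\pm\alpha_\pm\frac{(\tilde Y_+-\tilde Y_-)\mathbb 1_{O_+}}{\rho_+}.$$

**(3) Bonuses.** Set $\beta=0$ at the leaves. Working upward, set

$$\beta_v=\sum_{u\text{ child of }v}q_u(\beta_u+3\delta_de_u)+M\gamma_0\mathbb 1\{v=o\},\qquad g_u=\beta_u+3\delta_de_u-\beta_v.$$

**(4) Update.** Set $w_u\leftarrow w_u\big(1+\lambda_u(\hat h_u+g_u)\big)$ and $s_u\leftarrow s_u+\delta_de_u$. A fast node with $s_u\ge\Theta_d$ becomes *slow* permanently, with $w_u\leftarrow1$ and $\lambda_u\leftarrow\eta_d/N_d$.

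---

Several ingredients come from earlier work. The tree of learners is due to Cesa-Bianchi et al. (2017), whose chaining needs two-sided Lipschitz losses. Han et al. (2020) chain one-sided Lipschitz rewards under full information by using an expert that is never much worse than its siblings; the child $+$ plays that role here. The update is Prod with individual rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). The bonuses descend from Exp3.P (Auer et al., 2002) and are passed upward as in Luo et al. (2021). Adjusting the sampling distribution to cancel a variance term, as (4) does, follows the principle of Lattimore & Szepesvári (2020) and Zhang et al. (2026).

The savings serve to avoid a factor $\sqrt{\ln n}$. A rarely observed node accumulates enough bonus to pay for one restart at a smaller rate, after which its bonuses are cheap.

**Theorem 1 (Expected regret of Chain.MS)** *There is a universal constant $c_1$ such that, for all families and labels, all $n\ge1$ and every nonoblivious adversary, Chain.MS satisfies*

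$$\mathbb E[\mathrm{Reg}(n)]\le c_1\sqrt{nM\ln(2ML)\ln(2L)}.$$

Lemma 1 and Theorem 1 are proved in Supplements A and B.

### 2.3. A Matching Lower Bound

**Theorem 2 (Lower bound)** *There is a universal constant $c_2>0$ with the following property. Suppose every family contains $\ell$ labels, each at least twice the preceding one, that $M\ell\ge2$, and that $n\ge24M\ell\ln(2M\ell)$. Then every agent using the sampling rule of Section 2.1 has a nonoblivious adversary for which*

$$\mathbb E[\mathrm{Reg}(n)]\ge c_2\sqrt{nM\ln(2M\ell)\ln(2\ell)}.$$

The proof is in Supplement C. It borrows from Bacchiocchi et al. (2026) the idea of hiding many favourable arms and switching each off once it has been examined enough. This accounts for $\ln(2M\ell)$. The other logarithm comes from a frontier that moves from long to short cutoffs, near which both the advantage of a favourable arm and the price of observing it are large.

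**Corollary 1 (Minimax regret)** *Suppose every family occupies $L$ octaves, $n\ge24ML\ln(2ML)$, and either $M\ge2$ or the largest label is at least twice the smallest. Then the minimax expected regret in the model of Section 2.1 is $\Theta(\sqrt{nM\ln(2ML)\ln(2L)})$.*

Indeed, one label from every second occupied octave gives $\ell=\lceil L/2\rceil$. If $M=1$, take $\ell=\max(2,\lceil L/2\rceil)\le L$.

## 3. Consequences

**One task.** Here $L\le2+\log_2(\tau_{\max}/\tau_{\min})$, so Theorem 1 gives

$$\mathbb E[\mathrm{Reg}(n)]\le c_1\sqrt n\,\ln\big(4+2\log_2(\tau_{\max}/\tau_{\min})\big)$$

for any number of arms. For a bounded ratio $\tau_{\max}/\tau_{\min}$ this is $\mathcal O(\sqrt n)$, with no logarithm of $n$ or $K$. The 186 Sokoban lengths $15,\dots,200$ of Wu et al., divided by 200, have $L=4$. The labels $1/K,2/K,\dots,1$ have $L=1+\lfloor\log_2K\rfloor$, so their minimax regret is $\Theta(\sqrt n\ln\ln K)$ for $K\ge3$ and $n\ge24L\ln(2L)$.

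**Unrelated arms.** Since $\ln(2L)\le L$ and $ML\le K$, the bound of Theorem 1 is always $\mathcal O(\sqrt{nK\ln K})$. For $M=K$ and $n\ge24K\ln(2K)$, Corollary 1 shows that this order cannot be improved.

**Constants.** Our $c_1$ is large, and we claim no numerical gain from Theorem 1 for small $K$. In that regime, Lemma 1 and the standard analysis of Exp3-IX (Neu, 2015) give $4.25\sqrt{nK\ln K}$, as shown in Supplement D.

## 4. Conclusion

The regret of a dynamic interruption policy is governed by the number of tasks and the number of octaves covered by the candidate lengths. Refining the lengths within those octaves leaves the bound of Chain.MS unchanged, and under the conditions of Corollary 1 that bound is optimal up to a universal constant. Sharp constants, shorter horizons and families of very unequal sizes remain open.

---

# Supplemental Materials

## A. Proof of Lemma 1

Given $I_t$, the number of pulls is geometric with mean $1/\mathbb Ec$, so Wald's identity gives the two equalities in (1). For $s<1$, the inequality $e^y(1-y)\le1$ with $y=sc$ gives

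$$1-\mathbb E[(1-c)e^{sc}]\ge(1-s)\mathbb E[ce^{sc}]>0.$$

Hence

$$\mathbb E_t[e^{sC_t}\mid I_t]=\sum_{k\ge0}\big(\mathbb E[(1-c)e^{sc}]\big)^k\,\mathbb E[ce^{sc}]\le\frac1{1-s}.$$

Since $e^{-s}/(1-s)\le e^{s^2}$ for $|s|\le1/2$, (1) follows.

For each family, draw an i.i.d. sequence $(X_k,W_k,U_k)$ independently of $I_t$, where $U_k$ is uniform on $(0,1)$ and independent of $(X_k,W_k)$. Let $c_{i,k},r_{i,k}$ be the cost and reward of arm $i$ on sample $k$. The $U_k$ are the agent's coins: when playing $j$, it stops at $J=\min\{k:U_k\le c_{j,k}\}$. Define

$$J_i=\min\{k:U_k\le c_{i,k}/\tau_i\},\qquad Y(i)=r_{i,J_i}/c_{i,J_i}.$$

This is rejection sampling with acceptance probability $c_i/\tau_i$, so

$$\mathbb E_tY(i)=\frac{\mathbb E[(r_i/c_i)(c_i/\tau_i)]}{\mathbb E[c_i/\tau_i]}=\mu(i).$$

If $i\preceq j$, then $c_{i,k}/\tau_i\ge c_{j,k}/\tau_j\ge c_{j,k}$, and therefore $J_i\le J_j\le J$. Also $c_{i,k}=\min(c_{j,k},\tau_i)$ and $r_{i,k}=r_{j,k}\mathbb 1\{c_{j,k}\le\tau_i\}$. Thus $Y(i)$ can be computed from a round played with $j$.

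Finally, $Y(i)\le Y(j)$ on $\{J_i=J_j\}$. This event has probability $\mathbb E[c_j/\tau_j]/\mathbb E[c_i/\tau_i]\ge\tau_i/\tau_j$, which proves (2). ∎

## B. Proof of Theorem 1

By (1), $\mathbb E[\mathrm{Reg}(n)]\le n$ for every agent. If $M\eta>1/64$, then $n<64nM\eta$ and the theorem follows. Assume from now on that $M\eta\le1/64$, so that $M\gamma_0\le1/2$ and all rates are at most $1/64$.

### B.1. Elementary properties

If $i\preceq j$ lie in the same node of level $d-1\ge0$, then

$$1-\tau_i/\tau_j\le\ln(\tau_j/\tau_i)\le\delta_d.\tag{5}$$

Consider a non-root node $v$ with two children on level $d$. If $\rho_v\le\gamma_d$, then $\alpha_\pm=0$, $e_+=0$ and $e_-=1$. If $\rho_v>\gamma_d$, the solutions of (4) in $[q,1]$ form a closed set containing $1$ but not $q$, so $a$ is well defined. In this case $\kappa_\pm\le1/2$ and

$$e_+=(1-a)\kappa_+,\qquad a\kappa_-\le e_-\le a.\tag{6}$$

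Call $v$ *forced* if $\rho_+\le\gamma_d$. If $v$ is not forced, minimality of $a$ makes the second inequality of (4) an equality, so $e_-=a\kappa_-$. In all cases $q\alpha_+=(1-q)\alpha_-$, which gives

$$qe_++(1-q)e_-=a-q.\tag{7}$$

Children of the root have $\rho_u\ge\gamma_0$ and $e_u\le1/2$. Thus $e_u\in[0,1]$ everywhere.

By induction from the leaves, $0\le\beta_u\le3\delta_d$ on level $d$, and $0\le\beta_o\le6\delta_0$. Hence $|g_u|\le6\delta_d$ and $\lambda_u|g_u|\le12\eta\le3/16$. The lower bounds on $\rho_u$ at level 0 and on $\rho_+$ in (4) give $\lambda_u|\hat h_u|\le3/64$. Consequently

$$\lambda_u|\hat h_u+g_u|\le1/2,\tag{8}$$

and all weights stay positive.

### B.2. One round

For a node $u$ of level $d$ with parent $v$, put $h_u=\mu(u)-\mu(v)$.

**Lemma 2** *For each internal node, $\sum_uq_u\mathbb E_t[\hat h_u+g_u]\le0$, the sum being over its children. Each node $u$ of level $d$ satisfies*

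$$h_u-\mathbb E_t\hat h_u+4\lambda_u\big(\mathbb E_t\hat h_u^2+h_u^2\big)\le2\delta_de_u.\tag{9}$$

*Proof.* Lemma 1 gives $\mathbb E_t[\tilde Y_u\mathbb 1_{O_u}]=\rho_u\mu(u)$.

At the root, $\mathbb E_t\hat h_u=h_u$. Moreover $\sum_uq_uh_u=\sum_u(q_u-a_u)\mu(u)\le M\gamma_0$ and $\sum_uq_ug_u=-M\gamma_0$, which proves the first claim. Since $\mathbb E_t\hat h_u^2\le1/\rho_u+1$, the left side of (9) is at most $12\lambda_u/\rho_u\le e_u$.

At a non-root node with one child, every term vanishes.

At a non-root node with two children, $\sum_uq_u\hat h_u=\sum_uq_ug_u=0$. Put $\Delta=\mu(+)-\mu(-)$, $V=\Delta+2\delta_d$ and $Z=(\tilde Y_+-\tilde Y_-)\mathbb 1_{O_+}$. By (2), (5) and convexity of the positive part,

$$\mathbb E_tZ=\rho_+\Delta,\qquad \mathbb E_t(-Z)_+\le\rho_+\delta_d,\qquad \Delta\ge-\delta_d.$$

For $|z|\le1$ we have $z^2\le z+2(-z)_+$. Therefore $\mathbb E_tZ^2\le\rho_+V$ and $\Delta^2\le V$. Since $h_+=(1-a)\Delta$ and $h_-=-a\Delta$,

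$$h_\pm-\mathbb E_t\hat h_\pm=-e_\pm\Delta=2\delta_de_\pm-e_\pm V.$$

It remains to show that $4\lambda_u(\mathbb E_t\hat h_u^2+h_u^2)\le e_uV$.

If $\rho_v\le\gamma_d$, both sides vanish for $+$, and for $-$ the claim is $4\lambda_-\Delta^2\le V$, which holds. Otherwise use (3), (6), $\alpha_+\le\frac32(1-a)$ and $\alpha_-\le a$:

$$4\lambda_+(\mathbb E_t\hat h_+^2+h_+^2)\le\frac{13\lambda_+(1-a)V}{\rho_+}\le e_+V,$$

$$4\lambda_-(\mathbb E_t\hat h_-^2+h_-^2)\le4\lambda_-\Big(\frac{a^2}{\rho_+}+a^2\Big)V\le\frac{8\lambda_-aV}{\rho_v}\le e_-V.\qquad∎$$

### B.3. Regret at a node

**Lemma 3** *For each level $d$ there is a random variable $\Xi_d\ge0$ with $\mathbb E\Xi_d\le1$ such that, simultaneously for all nodes $u$ of that level, with $v$ the parent of $u$,*

$$\sum_{t=1}^n\big(C_th_{t,u}+\beta_{t,u}-\beta_{t,v}\big)\le\frac{\Lambda_d+6\Xi_d}{\eta_d}+144n\eta_d\delta_d^2.$$

*Proof.* Fix $u$ and $t$, suppress these indices, and define

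$$F=1+\lambda(\hat h+g),\qquad Q=\exp\big(\lambda(C_t-1)h-\lambda^2h^2\big),$$

$$Q'=F^{-1}\exp\big(\lambda\mathbb E_t[\hat h+g]-2\lambda^2\mathbb E_t[(\hat h+g)^2]\big).$$

By (1), $\mathbb E_tQ\le1$. By (8) and the inequality $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$, also $\mathbb E_tQ'\le1$. Using $(\hat h+g)^2\le2\hat h^2+2g^2$ and then (9),

$$\begin{aligned}\lambda^{-1}\ln(FQQ')&\ge C_th+g-(h-\mathbb E_t\hat h)-4\lambda(\mathbb E_t\hat h^2+h^2)-4\lambda g^2\\&\ge C_th+\beta_u-\beta_v+\delta_de_u-144\eta_d\delta_d^2.\end{aligned}\tag{10}$$

For each node and each of its two stages, fast and slow, let $\mathbf F,\mathbf Q,\mathbf Q'$ be the products of these factors over the rounds of the stage. Empty products equal 1. The stage is known before each round, so $\mathbb E\mathbf Q\le1$ and $\mathbb E\mathbf Q'\le1$.

Sum the running products of $F$ over both stages and all children of one parent. In each round this sum changes by $\sum_u\lambda_uw_u(\hat h_u+g_u)$, which has nonpositive conditional mean by Lemma 2. Hence

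$$\Xi_d=\frac1{6MN_d}\sum_{u\text{ of level }d}\ \sum_{\text{stages}}(\mathbf F+\mathbf Q+\mathbf Q')$$

has mean at most 1. By the AM–GM inequality, every node and stage satisfies

$$\ln(\mathbf F\mathbf Q\mathbf Q')\le3\ln(2MN_d\Xi_d)=\Lambda_d+3\ln(\Xi_d/N_d)\le\Lambda_d+3\Xi_d/N_d.$$

So the left side of (10) sums to at most $(\Lambda_d+3\Xi_d)/\eta_d$ over the fast stage, and to at most $\Theta_d+3\Xi_d/\eta_d$ over the slow stage. If the slow stage is nonempty, then $\sum_t\delta_de_{t,u}\ge\Theta_d$, which cancels the term $\Theta_d$. ∎

### B.4. The cost of the bonuses

**Lemma 4** *On every trajectory,*

$$\sum_{t=1}^n\beta_{t,o}\le7nM\gamma_0+6\sum_{d=0}^D\Big[64nM\eta_d\delta_d\big(1+\ln(1+N_d^2)\big)+\frac{4\Lambda_d}{\eta_d}\Big].$$

*Proof.* For a child $u$ of $v$, put $m_u=\pi_vq_u$. At a non-root node with two children on level $d$, (7) gives

$$\sum_u(q_u-a_u)\beta_u\le3\delta_d(a-q)=3\delta_d\sum_uq_ue_u.$$

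At the root, $\sum_u(q_u-a_u)\beta_u\le6M\gamma_0$. Substitute these bounds in the recursion for $\beta_v$, multiply by $\pi_v$ and sum over the tree. This gives

$$\beta_o\le7M\gamma_0+6\sum_{d=0}^D\delta_d\sum_{u\text{ of level }d}m_ue_u.\tag{11}$$

Fix $d$ and put $\theta=1/(MN_d^2)$. On any single level,

$$\sum_{u:\rho_u>\theta}\frac{\pi_u}{\rho_u}\le2\sum_u\ln\frac{\rho_u+\theta}{\rho_u-\pi_u+\theta}\le2M\ln(1+N_d^2).\tag{12}$$

For the last step, the logarithms in a family of total probability $p$ telescope to $\ln(1+p/\theta)$, and Jensen's inequality applies across families.

First consider children of forced nodes. By (7), a forced node contributes $\pi_v(a-q)\le\pi_+$ to $\sum_um_ue_u$. Within a family, the total probability of these disjoint nodes $+$ is at most $\rho_+$ of the shortest one, hence at most $\gamma_d$. Their contribution is at most $32M\eta_d$ per round.

Every remaining node with $e_u>0$ has $e_u\le\kappa_u$. Also $m_u\le2\pi_u$ on level 0, $m_+\le\pi_+$, and $m_-\le\pi_v$ with $\rho_-=\rho_v$. In particular $m_u\le2\rho_u$. These nodes fall into three groups.

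- *Slow nodes.* Each has $m_ue_u\le32\eta_d/N_d$, for a total of at most $32M\eta_d$ per round.
- *Fast nodes with $\rho_u>\theta$.* Each has $m_ue_u\le16\eta_dm_u/\rho_u$. Apply (12) to level $d$ and, for the nodes $-$, to level $d-1$. The total is at most $64M\eta_d\ln(1+N_d^2)$ per round.
- *Fast nodes with $\rho_u\le\theta$.* Over its whole fast stage, a node has $\sum_t\delta_de_{t,u}\le\Theta_d+\delta_d\le2\Theta_d$. This group therefore contributes at most $MN_d\cdot2\theta\cdot2\Theta_d=4\Lambda_d/\eta_d$ to $\delta_d\sum_t\sum_um_{t,u}e_{t,u}$.

Summing (11) over $t$ completes the proof. ∎

### B.5. Completion of the proof

Along the path from the root to a leaf $j$, the terms $h_u$ sum to $\mu(j)-\mu(o)$, and the terms $\beta_u-\beta_v$ sum to $-\beta_o$. By Lemma 3,

$$\max_{j\text{ leaf}}\sum_tC_t\big(\mu_t(j)-\mu_t(o)\big)\le\sum_t\beta_{t,o}+\sum_{d=0}^D\Big[\frac{\Lambda_d+6\Xi_d}{\eta_d}+144n\eta_d\delta_d^2\Big].$$

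By (2) and (5), replacing an arm by the representative of its leaf lowers $\mu_t$ by at most $2^{-D}<2(64\eta)^2\le128\eta$. By (1), $\mathbb E[C_t\mu_t(o)]=\mathbb ER_t$. Together with Lemma 4, this yields

$$\mathbb E[\mathrm{Reg}(n)]\le352nM\eta+\sum_{d=0}^D\Big[\frac{25\Lambda_d+6}{\eta_d}+672nM\eta_d\delta_d\big(1+\ln(1+N_d^2)\big)\Big].$$

Now $1/\eta_d=2^{-d/2}/\eta$ and $\eta_d\delta_d=2^{1-d/2}\eta$. Moreover $\Lambda_d=\mathcal O((d+1)\ln(2ML))$ and $1+\ln(1+N_d^2)=\mathcal O((d+1)\ln(2L))$. Since $\sum_d(d+1)2^{-d/2}<\infty$,

$$\mathbb E[\mathrm{Reg}(n)]=\mathcal O\Big(\frac{\ln(2ML)}\eta+nM\eta\ln(2L)\Big),$$

and the choice of $\eta$ proves the theorem. ∎

## C. Proof of Theorem 2

### C.1. Prescribing the ratios

**Lemma 5** *Let $\sigma_1<\dots<\sigma_p$ be labels with $\sigma_{k+1}\ge2\sigma_k$, and put $\sigma_{p+1}=\infty$. To each $y\in[0,1]^p$ one can assign a distribution of $(X,W)$ such that the label $\sigma_k$ has ratio $\nu_k=(4+y_k)/60$. Every label in $[\sigma_k,\sigma_{k+1})$ has ratio at most $\nu_k$, and the law of its feedback depends on $y$ only through $y_1,\dots,y_k$.*

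*Proof.* Let $\mathbb P(X=\sigma_k)=\frac14(\frac34)^{k-1}$ for $k\le p$, and let $X=\infty$ otherwise. Put $z_k=(\frac34)^{k-1}\sigma_k$ and $b_k=\mathbb E\min(X,\sigma_k)$, with $\sigma_0=b_0=\nu_0=0$. Then

$$b_k-b_{k-1}=(\tfrac34)^{k-1}(\sigma_k-\sigma_{k-1})\in[z_k/2,z_k].$$

Since $z_{k-1}\le\frac23z_k$, we get $b_k\le3z_k$, $b_{k-1}\le2z_k$ and $b_k\ge\frac54b_{k-1}$. On $\{X=\sigma_k\}$ set

$$W=4(b_k\nu_k-b_{k-1}\nu_{k-1})/z_k,$$

and set $W=0$ on $\{X=\infty\}$. As $\nu_1,\dots,\nu_p\in[1/15,1/12]$, we have $W\in[0,1]$.

For a label in $[\sigma_k,\sigma_{k+1})$, the expected reward telescopes to $b_k\nu_k$. The expected cost is at least $b_k$, with equality at $\sigma_k$. Only the weights at $\sigma_1,\dots,\sigma_k$ affect its feedback. ∎

In each family we *mark* at most $\ell$ labels as in Lemma 5. We may take the first to be the smallest label of the family. In round $t$ the adversary chooses means $\bar y_{t,j}$ for the marked arms, draws independent bits $y_{t,j}$ with these means, and applies Lemma 5.

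Let $j_t$ be the longest marked arm with $j_t\preceq I_t$. We reveal to the agent the bits of all marked $j\preceq j_t$ and call these arms *observed*. Given these bits and $I_t$, the actual feedback carries no further information about the adversary.

By (1), $\mathbb ER_t\le(4+\mathbb E\bar y_{t,j_t})/60$. For a marked arm,

$$C_t\mu_t(j)=\frac{4+\bar y_{t,j}}{60}+\frac{y_{t,j}-\bar y_{t,j}}{60}+(C_t-1)\mu_t(j).$$

Each of the last two terms is a martingale difference with conditional moment generating function at most $e^{s^2}$ for $|s|\le1/2$. For any $k\ge2$ such sequences and $n\ge4\ln k$, the exponential moment bound gives

$$\mathbb E\max_j\sum_t\xi_{t,j}\le\min_{0<s\le1/2}\Big(\frac{\ln k}s+sn\Big)=2\sqrt{n\ln k}.\tag{13}$$

Apply this to the negatives of those two terms. For any marked arm $j^*$, even one chosen after the game,

$$\mathbb E[\mathrm{Reg}(n)]\ge\frac1{60}\mathbb E\sum_t(\bar y_{t,j^*}-\bar y_{t,j_t})-4\sqrt{n\ln(M\ell)}.\tag{14}$$

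If $j^*$ is drawn before the game, the last term can be omitted.

### C.2. Bounded $M\ell$

Mark $\ell$ labels per family and choose $j^*$ uniformly from two fixed marked arms. Give it mean $1/2+1/(8\sqrt n)$, and give all other marked arms mean $1/2$. Even with all bits revealed, the two cases have relative entropy at most $9/64$. By Pinsker's inequality their total variation distance is below $1/3$, so $\mathbb P(j_t=j^*)\le2/3$.

The expected regret is therefore at least $\sqrt n/1440$. This proves the theorem when $M\ell$ is below any fixed constant. From now on $M\ell$ is large, and $o(1)$ refers to $M\ell\to\infty$.

### C.3. An auxiliary game

Let $A=\lfloor\sqrt\ell\rfloor$.

- If $\ell\ge2$, mark $A+1$ labels per family and put $M'=M$. The shortest is *safe*. The others are *test arms*, with positions $x=1,\dots,A$ counted from the longest down.
- If $\ell=1$, mark one label per family and put $M'=M-1$. One marked arm is safe, and the others are test arms with position 1.

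There are $N=M'A\ge\sqrt{M\ell}/2$ test arms. Set

$$H=\ln(2A),\qquad \epsilon=A\sqrt{\frac{M'\ln N}{nH}},\qquad \Gamma=\frac{\ln N}{176},\qquad G=\sqrt{nM'H\ln N}.$$

The assumption on $n$ gives $\epsilon\le1/4$. The quantity $G$ has the order claimed in the theorem.

The game has $A$ phases of $m=\lfloor n/A\rfloor\ge n/(2A)$ rounds. In any remaining rounds all means are $1/2$. Safe arms always have mean $1/2$, and we set $\epsilon_{t,j}=0$ for them. For a test arm in position $x$ and a round in phase $s$, set

$$\epsilon_{t,j}=\frac{\epsilon}{\max(1,x-s+1)}.$$

Each test arm has an independent hidden indicator $S_j\sim\mathrm{Bernoulli}(N^{-1/2})$. The arm is *active* while $s\le x$ and it has not been retired. Its mean is $1/2+\epsilon_{t,j}$ if it is active and $S_j=1$, and $1/2-\epsilon_{t,j}$ otherwise.

Over the rounds so far in which $j$ was active and observed, let $\Gamma_j$ be the sum of $\epsilon_{t,j}^2$. Let $\mathcal L_j$ be the likelihood ratio of its bits in those rounds, for $S_j=1$ against $S_j=0$. The arm is *retired* as soon as

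$$\Gamma_j\ge\Gamma\qquad\text{or}\qquad\mathcal L_j\notin(N^{-1/4},N^{1/4}).$$

A *survivor* is a test arm with $x>A/2$ that is never retired. *Success* is the event that some survivor has $S_j=1$.

Activity is determined by the observed history, so the likelihood of that history depends on $S$ only through $\prod_j\mathcal L_j^{S_j}$. Thus, given the history, the indicators are independent, with

$$\mathbb P(S_j=1\mid\text{history})=\frac{N^{-1/2}\mathcal L_j}{1-N^{-1/2}+N^{-1/2}\mathcal L_j}.\tag{15}$$

**Lemma 6** *Let $\Phi=\sum_{t\le Am}\epsilon_{t,j_t}$ and $\Phi_0=N\Gamma/(16\epsilon)=G/2816$. With probability $1-o(1)$, either $\Phi>\Phi_0$ or success occurs.*

*Proof.* Suppose $j_t$ is a test arm in position $x$ during phase $s$, and put $k_0=\max(1,x-s+1)$. The sum $\sum_j\Gamma_j$ grows by at most

$$\epsilon^2\sum_{k\ge k_0}k^{-2}\le2\epsilon^2/k_0=2\epsilon\,\epsilon_{t,j_t}.$$

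A safe arm observes no test arm. Hence $\sum_j\Gamma_j\le2\epsilon\Phi$, and on $\{\Phi\le\Phi_0\}$ at most $N/8$ arms reach $\Gamma_j\ge\Gamma$.

Given $S_j=0$, the process $\mathcal L_j$ is a martingale of mean 1, so it reaches $N^{1/4}$ with probability at most $N^{-1/4}$. An active observation multiplies $1/\mathcal L_j$ by a factor of conditional mean

$$1+\frac{4\epsilon_{t,j}^2}{1/4-\epsilon_{t,j}^2}\le e^{22\epsilon_{t,j}^2}.$$

So $e^{-22\Gamma_j}/\mathcal L_j$ is a supermartingale given $S_j=0$. Since always $\Gamma_j\le\Gamma+1/16$, the process $\mathcal L_j$ falls to $N^{-1/4}$ with conditional probability at most $N^{-1/4}e^{22\Gamma+22/16}\le4N^{-1/8}$.

Allowing also for $S_j=1$, each arm is retired by its likelihood ratio with probability at most $6N^{-1/8}$. By Markov's inequality, fewer than $N/8$ arms are retired in this way, except with probability at most $48N^{-1/8}$.

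At least $N/2$ test arms have $x>A/2$. Outside the exceptional event, $\Phi\le\Phi_0$ therefore leaves at least $N/4$ survivors. By (15), given the final history, each has $S_j=1$ independently with probability at least $N^{-3/4}$. The probability that none does is at most $\exp(-N^{1/4}/4)$. ∎

### C.4. The adversary

The adversary follows the auxiliary game until the end of the first phase $x$ for which some survivor in position $x$ has $S_j=1$. Call this time $T$ and this arm $j^*$. After $T$, all means are $1/2$. If there is no success, let $T=Am$ and let $j^*$ be a safe arm. This rule uses only the past and the hidden indicators.

On success, $x\ge(A+1)/2$, so $\sum_{k\le x}1/k\ge\ln((A+3)/2)\ge H/2$. Therefore

$$\sum_t(\bar y_{t,j^*}-\tfrac12)=m\epsilon\sum_{k\le x}\frac1k\ge\frac{n\epsilon H}{4A}=\frac G4.$$

Without success this sum is zero.

The event $\{t\le T\}$ depends only on the history and on the indicators of arms whose last phase is over. By conditional independence, conditioning on it does not change (15) for an active arm. Such an arm has $\mathcal L_j<N^{1/4}$, so its posterior probability is at most $1/4$ for large $N$. Consequently

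$$\mathbb E\sum_t(\tfrac12-\bar y_{t,j_t})\ge\tfrac12\mathbb E\sum_{t\le T}\epsilon_{t,j_t}\ge\tfrac12\Phi_0\,\mathbb P(\text{no success},\ \Phi>\Phi_0).$$

Adding the two estimates and using Lemma 6 and (14),

$$\mathbb E[\mathrm{Reg}(n)]\ge(1-o(1))\frac{G}{60\cdot5632}-4\sqrt{n\ln(M\ell)}.$$

As $M\ell\to\infty$, we have $M'H\to\infty$ and $\ln N=\Theta(\ln(M\ell))$. The last term is thus $o(G)$, uniformly in $n$, which proves the theorem. ∎

## D. Two Remarks

**The cap on a round.** Since $(1-c)e^c\le1$, the process $e^{\text{cost so far}}\mathbb 1\{\text{round not ended}\}$ is a supermartingale. The cap $2\ln(n+1)$ therefore binds in a given round with probability at most $(n+1)^{-2}$, and in some round with probability at most $1/n$.

Let the algorithm play arbitrarily once the cap binds, and couple the capped and uncapped games until then. In both games $|\mathrm{Reg}(n)|\le\sum_tC_t$, whose second moment is $\mathcal O(n^2)$ by (1). By the Cauchy–Schwarz inequality the expected regrets differ by $\mathcal O(\sqrt n)$, which is absorbed in Theorem 1.

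**The constant 4.25.** Draw $I_t$ from exponential weights $p_t$ with rate $\zeta=\sqrt{2\ln K/(nK)}$, run on the loss estimates

$$\hat l_{t,i}=\frac{(1-Y_t(i))\mathbb 1\{I_t=i\}}{p_{t,i}+\zeta/2}.$$

As in Neu (2015), the exponential weights inequality gives, for every $i$,

$$\sum_t(1-Y_t(I_t))\le\sum_t\hat l_{t,i}+\frac{\ln K}\zeta+\zeta\sum_t\hat l_{t,I_t},$$

and $\mathbb E_t\hat l_{t,I_t}\le K$. The inequality $z/(1+z/2)\le\ln(1+z)$ for $z\ge0$ gives $\mathbb E_te^{\zeta\hat l_{t,i}}\le e^{\zeta(1-\mu_t(i))}$. Hence $\mathbb E\max_i\sum_t(\hat l_{t,i}-1+\mu_t(i))\le\ln K/\zeta$.

For $n\ge4\ln K$, applying (13) to $(C_t-1)\mu_t(i)$ now yields

$$\mathbb E[\mathrm{Reg}(n)]\le2\sqrt{2nK\ln K}+2\sqrt{n\ln K}\le4.25\sqrt{nK\ln K}.$$

For $n<4\ln K$, the same bound follows from $\mathbb E[\mathrm{Reg}(n)]\le n$.
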